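\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{defn}{{\bf Definition}}

\begin{document}

\title{A Short Proof of the Delay Guarantee for Sliced Multi-Hop Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the delay guarantee of Jones and Modiano for constant-rate flows with dedicated first-come-first-served queues under a cyclic link schedule. It states that if each slice can carry the traffic its flow generates in one maximum inter-scheduling time of the link, then end-to-end delay is at most the sum of these times along the route. We prove this with a single comparison between two packets, without delay deficits, cumulative processes, or service curves. The comparison shows that the first packet to leave a link at the largest age is served there at its first opportunity. Under the same assumptions, it also gives a bound that accounts for schedule order, which is exact for regular schedules with resource-minimizing slices over a long enough horizon. Finally, by sorting the time slots once, we give a short proof that their scheduling algorithm meets all deadlines whenever its augmented rates sum to at most one.
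\end{abstract}

\section{Introduction}\label{sec:intro}

A wireless network that promises hard deadlines must keep that promise with links that are silent much of the time, because interference forces them to take turns. Jones and Modiano~\cite{jm24} found a condition under which this is possible. Suppose that a flow generates $\lambda$ packets per slot, that each link $e$ on its route is active at least once every $k_e$ slots, and that each activation can serve $\lambda k_e$ of the flow's packets in order. Their central result~\cite[Theorem~7]{jm24} is that no packet takes more than $\sum_e k_e$ slots to be delivered. Meeting end-to-end deadlines then becomes a matter of spacing the activations of individual links.

The result would be immediate if no packet spent more than $k_e$ slots at link $e$, but this is false. Consider a two-hop route with $\lambda=1$. The first link serves up to four packets in slots $3,7,11,\dots$, and the second serves up to two packets in every even slot. The packets generated at times $0,1,2,3$ reach the second link together at time $4$. Two of them leave at time $5$. The other two are passed over and leave at time $7$, after three slots at a link with $k_e=2$.

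The four end-to-end delays in this example are $5,4,5,4$. The packets that were passed over lost two slots, but they were also generated two slots later, so the worst case did not change. We show that this observation is all that is needed to prove the theorem.

The proof in~\cite{jm24} gives each link a delay quota, each packet a delay deficit, and each queue a counter of packets with positive deficit. It then runs an induction over the activations of a link inside an induction over the route. The theorem is applied to backhaul networks in~\cite{jm26b}, and an extended version of~\cite{jm24} with fluid traffic appears in~\cite{jm26a}.\footnote{We have seen the model and the solitary-flow results of~\cite{jm26a}, but not the results and proofs of its Section~IV, and we make no comparison with those.}

There is also a long tradition of additive delay bounds for wired networks. It includes network calculus~\cite{cruz,lbt}, guaranteed-rate servers~\cite{glv}, and latency-rate servers~\cite{sv}. The theorem can be derived in this tradition in three steps: obtain a service curve for each link from its backlogged periods, combine the curves by min-plus convolution, and convert the combined curve into a delay bound. Our proof needs none of these steps.

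The closest idea to ours is that reshaping a flow to its source envelope does not increase its worst-case delay, as in Le Boudec~\cite[Theorem~3]{lb}. Jiang~\cite{jiang} proves a statement of this kind by induction over packets, bounding each departure in terms of earlier ones. Our comparison is in the same spirit. We apply it directly to a scheduled link, and only to one extremal packet and the packet one slice ahead of it. No result from these works is used in our proofs. The paper makes the following contributions.

\begin{itemize}
\item In Section~\ref{sec:guarantees}, we prove~\cite[Theorem~7]{jm24} at full strength, for both integer and fluid traffic. We then read off a sharper bound from the same proof, under the same condition on slice widths.
\item In Section~\ref{sec:algorithm}, we prove the algorithmic consequence~\cite[Theorem~9]{jm24}, for the same algorithm and under the same condition on its rates. One ordering of the slots replaces the step-by-step tracking of empty slots in~\cite[Appendix~H]{jm24}.
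\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{System Model}

We use the model of~\cite{jm24}. The network is a directed graph whose links $e$ have capacities $c_e$. Slot $t=0,1,\dots$ lasts from time $t$ to time $t+1$, and the network starts empty. Each flow $f_i\in\mathcal F$ has a fixed route $T^{(i)}$ and a deadline $\tau_i$, and generates $\lambda_i>0$ packets at its source at each time $0,1,\dots,T$, where $T$ is a finite horizon. Links used by no flow are ignored.

On each link $e\in T^{(i)}$, flow $f_i$ has its own queue and a slice of width $w_{i,e}>0$. The widths on link $e$ must sum to at most $c_e$. Queues are first-come-first-served, so the packets of a flow keep their order along the route. When $e$ is active, it serves the packets in positions at most $w_{i,e}$, and any others move forward $w_{i,e}$ positions. A packet served in slot $t$ \emph{leaves} the link at time $t+1$, and \emph{reaches} the next link or its destination at that same time.

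Number the packets of $f_i$ in order, so that packet $x$ is generated at time $\lceil x/\lambda_i\rceil-1$. For any positive integer $k$, packets at least $\lambda_i k$ apart in this numbering are therefore generated at least $k$ slots apart. If rates or widths are not integers, traffic is a fluid and packet numbers and positions are positive reals. The proofs are the same in both cases.

The \emph{age} of a packet is the time since it was generated. We write $\tau_i^*(\pi,\boldsymbol w,\lambda_i)$ for the largest age at which a packet of $f_i$ reaches its destination under policy $\pi$ and slice widths $\boldsymbol w$.

\subsection{Policy Structure}

A policy activates a non-interfering set of links in each slot. Let $\Pi_c$ be the class of policies that are periodic from slot $0$ and activate every link. Since the total traffic is finite, such a policy delivers all of it in finite time. Ages at departure thus take finitely many integer values, and their maxima are attained.

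For $\pi\in\Pi_c$, let $\bar\mu_e$ be the fraction of slots in which $e$ is active. The \emph{inter-scheduling times} of $e$ are the differences between its consecutive active slots. Their mean is $1/\bar\mu_e$, and we denote their maximum by $\overline k_e$. By periodicity, any $\overline k_e$ consecutive slots contain an activation of $e$.

\begin{defn}
A policy \emph{supports} $\mathcal F$ if $\tau_i^*\le\tau_i$ for every flow. It is \emph{regular} if the inter-scheduling times of each link are all equal, and \emph{almost-regular} if they differ by at most one. A slice is \emph{resource-minimizing} if $w_{i,e}=\lambda_i/\bar\mu_e$.
\end{defn}

\section{Delay Guarantees}\label{sec:guarantees}

\subsection{The Oldest Packet}

We now prove the main theorem, which holds under any interference model.

\begin{theorem}[{\cite[Theorem~7]{jm24}}]\label{th:main}
Let $\pi\in\Pi_c$, and suppose that $w_{i,e}\ge\lambda_i\overline k_e$ for every $f_i\in\mathcal F$ and $e\in T^{(i)}$. Then every flow satisfies
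\begin{equation}\label{eq:main}
\tau_i^*(\pi,\boldsymbol w,\lambda_i)\le\sum_{e\in T^{(i)}}\overline k_e .
\end{equation}
\end{theorem}

\begin{proof}
Fix a flow $f_i$ and a link $e$ on its route, and write $w=w_{i,e}$ and $k=\overline k_e$. Among the packets that leave $e$ at the largest age, let $x$ be one that leaves earliest.

Suppose $x$ was already in the queue at the activation just before the one that serves it. Its position was then in $(w,2w]$, so that activation served packet $x-w$. This packet left $e$ at most $k$ slots before $x$, and it was generated at least $k$ slots before $x$ because $w\ge\lambda_i k$. It therefore left earlier than $x$ and at least as old, contrary to the choice of $x$.

Hence $x$ is served at its first opportunity, and spends at most $k$ slots at $e$. The largest age on leaving $e$ thus exceeds the largest age on reaching $e$ by at most $\overline k_e$. Ages start at $0$, so summing along the route gives~\eqref{eq:main}.
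\end{proof}

A packet is never affected by those generated after it, so the bound also holds over an infinite horizon.

\subsection{Schedule Order}

The proof shows that only the wait for the next activation counts toward the largest age, and this wait is short if links are activated in a favorable order. As in~\cite{jm24}, let $\overline k_{e,e'}$ be the largest number of slots from an activation of $e$ to the first strictly later activation of $e'$. Since $\overline k_{e,e'}\le\overline k_{e'}$, the next bound refines~\eqref{eq:main}. It is given in~\cite[Lemma~2]{jm26a} for the limit $\lambda_i\to0$, where no packet is ever passed over. It is not needed elsewhere in this paper.

\begin{corollary}\label{cor:order}
Under the hypotheses of Theorem~\ref{th:main}, a flow $f_i$ with route $(e_1,\dots,e_n)$ satisfies
\begin{equation}\label{eq:order}
\tau_i^*(\pi,\boldsymbol w,\lambda_i)\le\overline k_{e_1}+\sum_{j=1}^{n-1}\overline k_{e_j,e_{j+1}} .
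\end{equation}
Equality holds if $\pi$ is regular, the slices are resource-minimizing, and $T$ is sufficiently large.
\end{corollary}

\begin{proof}
Let $D_j$ be the largest age on leaving $e_j$. A packet served by $e_{j+1}$ at its first opportunity spends at most $\overline k_{e_j,e_{j+1}}$ slots there. The proof of Theorem~\ref{th:main} therefore gives $D_1\le\overline k_{e_1}$ and $D_{j+1}\le D_j+\overline k_{e_j,e_{j+1}}$, which sum to~\eqref{eq:order}.

For equality we may take $T=\infty$, since a packet with the largest delay has that same delay under every horizon that includes it. A packet generated at the end of an active slot of $e_1$ shows that $D_1\ge\overline k_{e_1}$. Now write $k=\overline k_{e_j}$, so the slice on $e_j$ has width $w=\lambda_i k$, and let $x$ leave $e_j$ at age $D_j$. Packet $x+w$ is generated exactly $k$ slots after $x$. It cannot share an activation with $x$, so by regularity it leaves at least $k$ slots after $x$. By the maximality of $D_j$, it leaves exactly $k$ slots after $x$, again at age $D_j$. Thus every activation of $e_j$ from then on sends a packet of age $D_j$. Choosing one that is followed by the longest wait for $e_{j+1}$ gives $D_{j+1}\ge D_j+\overline k_{e_j,e_{j+1}}$.
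\end{proof}

In the example of Section~\ref{sec:intro}, this gives the exact value $4+1=5$.

\section{Algorithm Analysis}\label{sec:algorithm}

Theorem~\ref{th:main} is applied in~\cite{jm24} through the Almost-Regular Schedule Construction (ARSC) algorithm, whose rounding and slot assignment steps are due to Li et al.~\cite{li}. The setting is primary interference, where the active links in a slot must form a matching. We describe the algorithm and prove its guarantee.

\subsection{Initialization}

ARSC begins by solving a convex program for initial link rates $\bar\mu_e^0>0$, subject to
\begin{align}
\sum_{e\in T^{(i)}}\Big(\frac1{\bar\mu_e^0}+1\Big)&\le\tau_i \quad\text{for every flow } f_i,\label{eq:deadline}\\
\sum_{i:\,e\in T^{(i)}}\lambda_i\Big(\frac1{\bar\mu_e^0}+1\Big)&\le c_e \quad\text{for every link } e.\label{eq:capacity}
\end{align}
It then partitions the links into matchings $1,\dots,M$, and rounds up to \emph{augmented rates} $\hat\mu_m$, so that $\hat\mu_m\ge\bar\mu_e^0$ for each link $e$ of matching $m$. These rates are \emph{step-down}, meaning that each ratio $\hat\mu_m/\hat\mu_{m+1}$ is a positive integer. Our analysis applies to any rates and partition with these properties, however they are chosen.

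\subsection{Schedule Construction}

Define the integers
\begin{equation*}
\eta_m=\frac{\hat\mu_m}{\hat\mu_M},\quad K=\sum_m\eta_m,\quad K'=\eta_1\Big\lceil\frac K{\eta_1}\Big\rceil,\quad p_m=\frac{K'}{\eta_m}.
\end{equation*}
The step-down property gives $\eta_M\mid\dots\mid\eta_1$ and $p_1\mid\dots\mid p_M=K'$.

ARSC starts with a cycle of empty slots $0,\dots,K'-1$ and places the matchings in order. To place matching $m$, it takes the empty slots, keeps those that come soonest after a slot of matching $1$, keeps those among them that come soonest after a slot of matching $2$, and continues through matching $m-1$. Let $t_m$ be the first slot that remains. One exists because fewer than $K\le K'$ slots have been assigned so far. Matching $m$ receives the $\eta_m$ slots congruent to $t_m$ modulo $p_m$.

When all matchings are placed, ARSC deletes the empty slots and repeats the resulting cycle as its policy $\pi$. It sets $w_{i,e}=\lambda_i\overline k_e$.

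\begin{lemma}\label{lem:sort}
No slot is assigned twice, so the final cycle has length $K$. In this cycle, every inter-scheduling time of matching $m$ is $\lfloor K/\eta_m\rfloor$ or $\lceil K/\eta_m\rceil$.
\end{lemma}

\begin{proof}
Slot $s$ comes $d_j(s)=(s-t_j)\bmod p_j$ slots after the latest slot of matching $j$. List all $K'$ slots in lexicographic order of $(d_1(s),\dots,d_M(s))$. Because $p_1\mid\dots\mid p_m$, two slots agree in their first $m$ coordinates exactly when they are congruent modulo $p_m$. Hence there are no ties, and cutting the list into consecutive blocks of length $\eta_m$ yields the residue classes modulo $p_m$.

The algorithm fills this list from the front. Indeed, suppose matchings $1,\dots,m-1$ occupy its first $\eta_1+\dots+\eta_{m-1}$ entries, which is a whole number of blocks of length $\eta_m$. The slot $t_m$ lexicographically minimizes $(d_1,\dots,d_{m-1})$ among the empty slots, and $d_m(t_m)=0$. It therefore lies in the first empty block, and matching $m$ receives exactly that block.

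In the end the occupied slots are the first $K$ entries. For each $m$, they consist of $\lfloor K/\eta_m\rfloor$ full classes modulo $p_m$ and, if $\eta_m\nmid K$, part of one more. After deletion, the distance from a slot $s$ of matching $m$ to its next slot is the number of occupied slots among $s+1,\dots,s+p_m$, read cyclically. These include exactly one slot from each class, so the number is $\lfloor K/\eta_m\rfloor$ or $\lceil K/\eta_m\rceil$.
\end{proof}

Packing residue classes whose moduli divide one another is standard in pinwheel scheduling~\cite{holte}, and our ordering is a shifted, mixed-radix form of van der Corput's digit reversal~\cite{vdc}. The point of the proof is that ARSC already follows this ordering.

\begin{theorem}[{\cite[Theorem~9]{jm24}}]\label{th:arsc}
If the augmented rates satisfy $\sum_m\hat\mu_m\le1$, then the policy returned by ARSC is almost-regular and supports $\mathcal F$. Its slices respect the link capacities, and their excess over the resource-minimizing width satisfies
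\begin{equation}\label{eq:excess}
\frac{w_{i,e}-\lambda_i/\bar\mu_e}{w_{i,e}}<\frac1{\overline k_e}\le\bar\mu_e .
\end{equation}
\end{theorem}

\begin{proof}
A link $e$ is active exactly when its matching $m$ is. By Lemma~\ref{lem:sort}, the policy is almost-regular, $\bar\mu_e=\eta_m/K=\hat\mu_m/\sum_l\hat\mu_l\ge\bar\mu_e^0$, and
\begin{equation}\label{eq:gap}
\frac1{\bar\mu_e}\le\overline k_e<\frac1{\bar\mu_e}+1\le\frac1{\bar\mu_e^0}+1 .
\end{equation}
The slices $w_{i,e}=\lambda_i\overline k_e$ then fit by~\eqref{eq:capacity}, and all deadlines are met by~\eqref{eq:deadline} and Theorem~\ref{th:main}. The left side of~\eqref{eq:excess} equals $(\overline k_e-1/\bar\mu_e)/\overline k_e$, so~\eqref{eq:excess} also follows from~\eqref{eq:gap}.
\end{proof}

As an illustration, take the example $\eta=(4,2,2,1,1)$ from~\cite{jm24}, for which $K=10$ and $K'=12$. The sorted list of slots, labeled by matching, is
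\begin{equation*}
\underbrace{3,\,9,\,6,\,0}_{1},\ \underbrace{7,\,1}_{2},\ \underbrace{4,\,10}_{3},\ \underbrace{2}_{4},\ \underbrace{8}_{5},\ \underbrace{5,\,11}_{\text{empty}} .
\end{equation*}
Reading the occupied slots in time order recovers the schedule $1\,2\,4\,1\,3\,1\,2\,5\,1\,3$ found there.

\section{Conclusion}

In this paper, we derived the delay guarantee of Jones and Modiano from one observation. When $w_{i,e}\ge\lambda_i\overline k_e$, a packet that is passed over at a link leaves it no older than the packet one slice ahead. The same observation accounts for schedule order, and together with a sorting argument it proves the guarantee for ARSC. A natural next step is to treat widths between $\lambda_i/\bar\mu_e$ and $\lambda_i\overline k_e$, where being passed over can increase the largest age.

\begin{thebibliography}{99}

\bibitem{jm24}
N.~Jones and E.~Modiano, ``Optimal slicing and scheduling with service guarantees in multi-hop wireless networks,'' in \emph{Proc. ACM MobiHoc}, 2024. Numbering follows arXiv:2404.08637.

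\bibitem{jm26b}
N.~Jones and E.~Modiano, ``Utility maximization in wireless backhaul networks with service guarantees,'' arXiv:2601.01630, 2026.

\bibitem{jm26a}
N.~Jones and E.~Modiano, ``Scheduling in multi-hop wireless networks with deadlines,'' arXiv:2604.17493, 2026.

\bibitem{cruz}
R.~L. Cruz, ``A calculus for network delay, Parts I and II,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~1, 1991.

\bibitem{lbt}
J.-Y. Le~Boudec and P.~Thiran, \emph{Network Calculus}, LNCS 2050. Springer, 2001.

\bibitem{glv}
P.~Goyal, S.~S. Lam, and H.~M. Vin, ``Determining end-to-end delay bounds in heterogeneous networks,'' \emph{Multimedia Systems}, vol.~5, pp.~157--163, 1997.

\bibitem{sv}
D.~Stiliadis and A.~Varma, ``Latency-rate servers: A general model for analysis of traffic scheduling algorithms,'' \emph{IEEE/ACM Trans. Netw.}, vol.~6, no.~5, 1998.

\bibitem{lb}
J.-Y. Le~Boudec, ``A theory of traffic regulators for deterministic networks with application to interleaved regulators,'' arXiv:1801.08477, 2018.

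\bibitem{jiang}
Y.~Jiang, ``Some properties of length rate quotient shapers,'' arXiv:2107.05021, 2021.

\bibitem{li}
C.~Li, Q.~Liu, S.~Li, Y.~Chen, Y.~T. Hou, and W.~Lou, ``On scheduling with AoI violation tolerance,'' in \emph{Proc. IEEE INFOCOM}, 2021.

\bibitem{holte}
R.~Holte, A.~Mok, L.~Rosier, I.~Tulchinsky, and D.~Varvel, ``The pinwheel: A real-time scheduling problem,'' in \emph{Proc. 22nd Hawaii Int. Conf. System Sciences}, 1989.

\bibitem{vdc}
J.~G. van~der Corput, ``Verteilungsfunktionen,'' \emph{Proc. Kon. Akad. Wetensch. Amsterdam}, vol.~38, 1935.

\end{thebibliography}

\end{document}
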